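# THE MINIMAL CLUSTER SIZE FOR SUFFICIENT DIMENSION REDUCTION WITH SUBJECT EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many visits per subject are needed to identify the central subspace when subject effects are unrestricted and may be confounded with the predictors. Visits are i.i.d. given the subject, and the predictors deviate from a subject-specific center according to a common density with convex support. If there are at least two predictors, and this density is unimodal elliptical or has i.i.d. log-concave coordinates, two visits identify the central subspace if and only if the density is normal. For a predictor whose deviation is log-concave, light-tailed, and independent of the others, two visits identify whether it is active if and only if its characteristic function has only real zeros. Three visits suffice for any known density whose characteristic function vanishes on no open set. Four are necessary and sufficient, under regularity conditions, when the density varies freely between subjects. In the normal case with known structural dimension, we give an exhaustive root-$n$ estimator based on two visits. For binary responses, the minimax constant is doubly exponential in the inverse signal strength.

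*Key words and phrases:* Central subspace, fixed effects, Hardy's uncertainty principle, Lee–Yang property, longitudinal data, minimax rate.

## 1. Introduction

Sufficient dimension reduction replaces a vector of predictors by a few linear combinations that retain its information about a response. The smallest span of such combinations is the central subspace (Cook (1998)). For independent observations, it can be studied by least squares (Li and Duan (1989)), sliced inverse regression (Li (1991)), and Fourier methods (Zhu and Zeng (2006)), among others.

For longitudinal data, a basic question is how the recovery of this subspace depends on the cluster size $T$. The method of Li and Yin (2009) yields one direction per visit, so it needs $T$ to be at least the structural dimension $d$. Bi and Qu (2015) remove that requirement by combining transformed responses with the quadratic inference function. Their exhaustiveness rests on an assumption about the transformed regressions, and they leave binary responses with $d>1$ open. Nghiem and Hui (2024) allow heterogeneous clusters within a parametric inverse regression model. These works do not determine how many visits the problem itself requires when unobserved subject effects are confounded with the predictors. Controlling for such effects is a main reason to collect repeated measurements.

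Related results suggest that two visits might be enough. Two periods identify the index in monotone binary panel models under support conditions (Manski (1987)). They also identify certain average derivatives in nonseparable models (Hoderlein and White (2012); Chernozhukov, Fernández-Val, and Newey (2019)), but averages miss directions whose effects cancel across subjects. Kong et al. (2020) and Duchi et al. (2022) recover a shared subspace from two observations per unit using cross-products, in linear regression and location models.

In this paper, we characterize when two visits are enough, with no restriction on the link or on the subject effects. We assume that visits are i.i.d. given the subject, and that the within-subject deviations of the predictors have a common density with convex support. There are three main findings.

First, in dimension at least two, among unimodal elliptical densities and densities with i.i.d. log-concave coordinates, only the normal permits identification of the central subspace from two visits. The usual linearity condition is therefore not enough.

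Second, the simpler question of whether one predictor is active has a different answer. Suppose its deviation is independent of the others, is log-concave, and satisfies a moment condition slightly stronger than exponential tails. Then two visits settle the question exactly when the characteristic function of the deviation has only real zeros.

Third, identification in the normal case is extremely weak. With known $d$, we construct an exhaustive root-$n$ estimator, which covers binary responses with $d>1$. Yet for binary responses, fixed $d$, $n$ subjects, and $p$ predictors, the weakest signal that any estimator can recover uniformly is of order $1/\log\log(n/p)$. We also give conditions under which the minimal cluster size is exactly three or exactly four.

Section 2 describes the model. Section 3 gives the identification results, and Section 4 treats estimation and efficiency. Section 5 discusses limitations. All proofs are in the Appendix.

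## 2. Longitudinal Data with Subject Effects

We observe $n$ independent subjects from one population, and usually suppress the subject index. At visit $t=1,\ldots,T$, the response is $Y_t\in\mathbb R$ and the predictor is $X_t\in\mathbb R^p$. Given an unobserved subject effect $\xi$, the pairs $(X_t,Y_t)$ are i.i.d., and

$$X_t=U+Z_t,\qquad U=U(\xi),\qquad Z_t\mid\xi\sim f. \tag{2.1}$$

The density $f$ is the same for all subjects, and $\{f>0\}$ is an open convex set up to a null set. The law of $U$ and the conditional law of $Y_t$ given $(\xi,X_t)$ are arbitrary. The exchangeable normal covariates simulated by Bi and Qu (2015) have the form (2.1).

Let $P_L$ be the orthogonal projection onto a subspace $L$. We call $L$ sufficient if

$$Y_t\perp\!\!\!\perp X_t\mid(P_LX_t,\xi). \tag{2.2}$$

Fix transformations $h_1,h_2,\ldots$ with $\sum_jh_j^2\le1$ whose expectations determine the law of the response. For a binary response, coded as $\pm1$, we use only $h_1(y)=y$. In general, one can take $h_j(y)=2^{-j}1\{y\le y_j\}$, with $y_j$ running through the rationals. Put

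$$G_j(z)=\mathrm E\{h_j(Y_t)\mid\xi,Z_t=z\},\qquad G=(G_1,G_2,\ldots).$$

By convexity of the support, $L$ is sufficient exactly when, for each $v\perp L$, the distributional derivatives $\partial_vG_j$ vanish in the support almost surely. The vectors $v$ with this property form a linear space. Hence a smallest sufficient subspace $\mathcal S$ exists. We call it the central subspace and write $d=\dim\mathcal S$.

This is the partial central subspace of Chiaromonte, Cook, and Li (2002), with a latent conditioning variable. Suppose the response depends on $\xi$ only through a variable independent of $U$. Then a basis $B$ of $\mathcal S$ also satisfies the condition $\mathbf Y\perp\!\!\!\perp\mathbf X\mid B'\mathbf X$ of Bi and Qu (2015). Under confounding, (2.2) describes the within-subject regression, which can differ from the marginal one.

We say that $T$ visits *identify* $\mathcal S$ if any two models with density $f$ and the same law of $(X_t,Y_t)_{t\le T}$ have the same central subspace. Here $f$ is treated as known and $d$ as unknown. One visit never suffices, since a subject-specific random sign hides any effect on a binary response.

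## 3. Identification of the Central Subspace

### 3.1. Two visits

When $f$ is normal with covariance matrix $\Sigma$, define

$$D=\frac{X_1-X_2}{\sqrt2},\qquad K=\sum_jh_j(Y_1)h_j(Y_2),$$

$$\gamma(w)=\mathrm E\left[K\{\Sigma^{-1}D\sin(w'D)-w\cos(w'D)\}\right],\qquad w\in\mathbb R^p. \tag{3.1}$$

Since $\Sigma=\mathrm{Var}(D)$, these vectors are determined by the observed law. They are the Fourier directions of Zhu and Zeng (2006) for the regression of $K$ on $D$. The issue is whether passing to this regression loses any direction.

**Theorem 1.** *Let $p\ge2$. Suppose that, after an invertible affine transformation of $Z_t$, either*

*(i) $f(z)$ is a nonincreasing function of $|z|$, or*

*(ii) the coordinates of $Z_t$ are i.i.d. with a log-concave density.*

*Then two visits identify $\mathcal S$ if and only if $f$ is normal. In the normal case, $\mathcal S=\mathrm{Span}\{\gamma(w):|w|<r\}$ for every $r>0$. In the other cases, identification fails even for binary responses.*

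Thus a multivariate $t$ density fails for every number of degrees of freedom. Under normality, on the other hand, the single product $K=Y_1Y_2$ exhausts a binary regression of any structural dimension.

The positive part rests on the following lemma. Its last assertion is a form of the uncertainty principle of Hardy (1933). The quantitative bound is needed in Section 4.

**Lemma 1.** *Let $q$ be an entire function with values in a complex Hilbert space, and suppose $\|q(x+iy)\|^2\le e^{y^2}$ for all real $x,y$. If $R>1$ and $\|q(iy)\|^2\le2$ for $|y|\le R$, then*

$$\|q'(0)\|^2\le\frac{1224}{\log R}.$$

*If $\|q(iy)\|^2\le2$ for all real $y$, then $q$ is constant.*

### 3.2. Active predictors

Write $X_t=(X_{t1},X_t^-)$ and $Z_t=(\zeta_t,Z_t^-)$. The first predictor is *inactive* if $Y_t\perp\!\!\!\perp X_{t1}\mid(X_t^-,\xi)$. Equivalently, the first coordinate vector is orthogonal to $\mathcal S$.

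**Theorem 2.** *Suppose that $\zeta_t$ is independent of $Z_t^-$, has a log-concave density, and satisfies $\mathrm E\exp(|\zeta_t|^{1+\eta})<\infty$ for some $\eta>0$. Let $\varphi(z)=\mathrm Ee^{iz\zeta_t}$, $z\in\mathbb C$. Then two visits identify whether the first predictor is active if and only if $\varphi$ has no non-real zero.*

*If $\varphi$ has no non-real zero, the predictor is inactive exactly when*

$$X_{11}-X_{21}\ \perp\!\!\!\perp\ (Y_1,Y_2,X_1^-,X_2^-). \tag{3.2}$$

*If it has one, there are binary-response models with the same two-visit law such that no predictor is active in one, and only the first is active in the other.*

The condition on the zeros is the Lee–Yang property of statistical mechanics; see Newman (1975). It holds for the normal, uniform, and triangular laws. It forces symmetry, by (A.4) below, so every asymmetric law covered by Theorem 2 fails.

For densities proportional to $\exp(-|s|^a)$ with $a>1$, Pólya (1923) proved that non-real zeros are absent exactly when $a$ is an even integer. Activity is therefore identified for $a=2,4,6,\ldots$, and for no other $a>1$. With i.i.d. uniform deviations and $p\ge2$, two visits identify the set of active predictors but not the central subspace.

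### 3.3. Three and four visits

The next result is more elementary. Its second part uses the fact that $T$ visits reveal the moments of order $T$ of the subject-specific law, as in Vandermeulen and Scott (2019).

**Theorem 3.** *(a) Under (2.1), three visits identify $\mathcal S$ if the characteristic function of $f$ vanishes on no nonempty open subset of $\mathbb R^p$.*

*(b) Replace (2.1) by the assumption that $X_t$ has an unknown conditional density $f_\xi$ that is positive, continuous, and bounded uniformly in $\xi$. Assume each $\mathrm E\{h_j(Y_t)\mid\xi,X_t=x\}$ is continuous in $x$. Then four visits identify $\mathcal S$, and three do not.*

The condition in (a) holds for log-concave densities, whose characteristic functions are real analytic. It also holds for normal scale mixtures, whose centered characteristic functions are positive.

**Corollary 1.** *If $f$ satisfies the assumptions of Theorems 1 and 3(a), the minimal cluster size is two when $f$ is normal, and three otherwise.*

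## 4. Estimation from Two Visits

### 4.1. An exhaustive estimator

Throughout this section, $f$ is normal and $d$ is known, with $1\le d<p$. Given a radius $r>0$, the estimator is computed as follows.

(i) Form $D_i$ and $K_i$ for each subject, and let $\hat\Sigma=n^{-1}\sum_iD_iD_i'$.

(ii) Obtain $\hat\gamma(w)$ from (3.1), using the sample mean and $\hat\Sigma$.

(iii) Let $\hat{\mathcal S}$ minimize, over subspaces $L$ of dimension $d$,

$$\Delta(L)=\sup\{|v'\hat\gamma(w)|:\ v\perp L,\ v'\hat\Sigma^{-1}v\le1,\ w'\hat\Sigma w\le r^2\}.$$

If $\hat\Sigma$ is singular, choose any $d$-dimensional subspace. The procedure is equivariant under invertible linear maps, so we measure error on the scale where $\Sigma=I_p$.

To measure signal strength, let

$$b_j(\xi)=\mathrm{Cov}\{X_t,h_j(Y_t)\mid\xi\},\qquad M=\sum_j\mathrm E\{b_j(\xi)b_j(\xi)'\}.$$

The vector $b_j(\xi)$ is the subject's own least squares slope. Thus $u'Mu$ is the mean squared within-subject slope in the direction $u$, summed over transformations. Let $\mathcal P(p,d,\lambda)$ be the class of normal models with $\Sigma=I_p$, $\dim\mathcal S=d$, and $u'Mu\ge\lambda$ for every unit $u\in\mathcal S$. Bessel's inequality gives $\mathrm{tr}\,M\le1$, so only $\lambda\le1/d$ is possible. Matrix norms are operator norms.

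**Theorem 4.** *For every fixed normal model and every $r>0$, $\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|=O_p(n^{-1/2})$. If $0<\lambda\le1/d$ and $r=2e^{1300/\lambda}$, then for an absolute constant $C$ and all $n$,*

$$\sup_{\mathcal P(p,d,\lambda)}\mathrm E\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|\le\exp(e^{C/\lambda})\sqrt{\frac pn}.$$

### 4.2. Efficiency

The estimator discards $X_1+X_2$, and its constant is very large. The next result shows that the double exponential is unavoidable, even for estimators that use all of the data.

**Theorem 5.** *Let the responses be binary. There is an absolute constant $c>0$ such that, for all $n\ge1$, $1\le d<p$, and $0<\lambda\le c/d$,*

$$\inf_{\tilde{\mathcal S}}\ \sup_{\mathcal P(p,d,\lambda)}\mathrm E\|P_{\tilde{\mathcal S}}-P_{\mathcal S}\|\ge c\min\left\{1,\ \exp(e^{c/\lambda})\sqrt{\frac{p-d}{n}}\right\},$$

*where the infimum is over all estimators based on two visits per subject.*

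*For $d=1$ and any $\tau>0$, the bound holds, with $c$ depending on $\tau$, within the model*

$$U\sim N(0,\tau I_p),\qquad \mathrm E(Y_t\mid\xi,X_t)=F(\beta'X_t+\alpha). \tag{4.1}$$

*Here $\alpha$ is a scalar subject effect, and $F$ is a known smooth non-monotone link that depends on $\lambda$ and $\tau$. It satisfies $|F|\le1/2$, and each of its derivatives is bounded uniformly in $\lambda$.*

**Corollary 2.** *For binary responses, fixed $d<p$, and $n/p\to\infty$, there are constants $c,C>0$ with the following property. The two-visit minimax risk over $\mathcal P(p,d,\lambda)$ tends to zero if $\lambda\ge C/\log\log(n/p)$, and stays bounded away from zero if $\lambda\le c/\log\log(n/p)$.*

The difficulty comes from the cluster size. With a third visit, conditioning on $\xi$ gives

$$M=\mathrm E[K\{(X_1-X_3)(X_2-X_3)'-I_p\}].$$

This is a differenced version of the cross-product identity in Kong et al. (2020), recorded here only for comparison. Its sample version estimates $\mathcal S$ with a number of subjects polynomial in $p$ and $1/\lambda$.

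## 5. Discussion

In the models considered here, the minimal cluster size depends on the within-subject distribution of the predictors, and it does not grow with the structural dimension. Two visits are a boundary case. Identification then depends on exact analytic properties of that distribution, and under normality it is too weak to give useful uniform guarantees for small signals.

The negative results are worst-case statements. They use confounded subject effects and predictor effects whose sign varies across subjects. They do not contradict results for monotone links, average effects, or the marginal subspace of Bi and Qu (2015). The positive results assume conditionally i.i.d. visits, so they do not cover serial dependence beyond that induced by $\xi$. We make no claim that step (iii) is computationally efficient. It remains open whether some non-normal density outside the two classes in Theorem 1 permits identification from two visits when $p\ge2$.

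## Appendix: Proofs

The constants $c$ and $C$ may change from line to line. We write $N,N'$ for independent standard normal variables. The symbols $\epsilon,\epsilon_1,\epsilon_2,\ldots$ denote independent random signs that are part of $\xi$.

A binary model is specified by its link $g(x)=\mathrm E(Y_t\mid\xi,X_t=x)$. If $g$ and $-g$ have the same conditional law given $U$, the density of two visits is

$$\tfrac14\,\mathrm E\big[f(x_1-U)f(x_2-U)\{1+y_1y_2\,g(x_1)g(x_2)\}\big]. \tag{A.1}$$

### A.1. Proof of Lemma 1

Assume $q\not\equiv0$, so that $v=\log(\|q\|^2/2)$ is subharmonic. On the first quadrant, use the variable $w=z^2=\rho e^{i\vartheta}$, $0\le\vartheta\le\pi$. The hypotheses give

$$v\le\rho\sin^2(\vartheta/2)\le\rho\min(1,\vartheta^2),$$

and $v\le0$ when $\vartheta=\pi$ and $\rho\le R^2$. Put $\ell=15+\log(R^2/\rho)$ and $\Omega=\{0<\rho<R^2,\ 15/\ell<\vartheta<\pi\}$. Consider the harmonic function

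$$H(w)=225\,\mathrm{Im}\frac{w}{15+\log R^2+2\pi i-\log w}
=225\rho\,\frac{\ell\sin\vartheta-(2\pi-\vartheta)\cos\vartheta}{\ell^2+(2\pi-\vartheta)^2}.$$

The last numerator is at least $\pi$ on $\bar\Omega\setminus\{0\}$. For $\vartheta\le\pi/2$, this follows from $\ell\sin\vartheta\ge30/\pi>3\pi$. For $\vartheta\ge\pi/2$, the numerator is at least $\pi(\sin\vartheta+|\cos\vartheta|)$. The denominator is at most $2\ell^2$. Therefore

$$225\rho/\ell^2\le H\le225\rho/\ell.$$

It follows that $v\le H$ on the curve $\vartheta=15/\ell$, on the arc $\rho=R^2$, and on the segment $\vartheta=\pi$. Also, $\limsup(v-H)\le0$ at the origin. By the maximum principle, $v\le H$ in $\Omega$. For $\vartheta\le15/\ell$, we have $v\le225\rho/\ell^2$ directly. The other quadrants are treated by reflection, so

$$v(z)\le\frac{225|z|^2}{15+2\log(R/|z|)},\qquad 0<|z|\le R.$$

On the circle $|z|^2=(\log R)/225$, this gives $\|q\|^2\le2e$. Cauchy's estimate yields $\|q'(0)\|^2\le450e/\log R\le1224/\log R$. If the hypothesis holds for all $R$, letting $R\to\infty$ shows that $q$ is bounded, and hence constant. ∎

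### A.2. Proof of Theorem 1

*Sufficiency.* After an affine transformation, $f$ is standard normal. Define the entire function

$$q(z)=\int G(s)f(s-z)\,ds,\qquad z\in\mathbb C^p,$$

with values in the Hilbert space with squared norm $\mathrm E\sum_j|\cdot_j|^2$. Since $\sum_jG_j^2\le1$ and $|f(s-x-iy)|=f(s-x)e^{|y|^2/2}$,

$$\|q(x+iy)\|^2\le e^{|y|^2}. \tag{A.2}$$

Let $\Lambda(w)=e^{|w|^2/2}\,\mathrm E\{K\cos(w'D)\}$. We have $q_j(iy)=e^{|y|^2/2}\,\mathrm E\{h_j(Y_t)e^{iy'Z_t}\mid\xi\}$. Conditional independence of the visits and differentiation give

$$\|q(iy)\|^2=\Lambda(\sqrt2y),\qquad\nabla\Lambda(w)=-e^{|w|^2/2}\gamma(w),\qquad\|\partial_uq(0)\|^2=u'Mu. \tag{A.3}$$

As $q(z)=q(P_{\mathcal S}z)$, every $\gamma(w)$ lies in $\mathcal S$.

Now let a unit vector $v$ be orthogonal to $\gamma(w)$ for all $|w|<r$. By real analyticity, $\partial_v\Lambda=0$ everywhere. Fix a real $y\perp v$. By (A.2) and (A.3), the function $z\mapsto e^{-|y|^2/2}q(iy+zv)$ satisfies Lemma 1 for all $R$, and so is constant.

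Consequently, almost surely, the Fourier transform of $G_jf$ at $y+tv$ equals $e^{-t^2/2}$ times its value at $y$. This holds first on a countable dense set of $(y,t)$, and then everywhere by continuity. Thus $G_jf$ and $\bar G_jf$ have the same Fourier transform, where $\bar G_j$ is the normal average of $G_j$ along $v$. Hence $G_j=\bar G_j$ almost everywhere, and $v\perp\mathcal S$.

*Necessity.* Use the orthogonal coordinates

$$s=(z_1-z_2)/\sqrt2,\qquad y=((z_1+z_2)/\sqrt2,z_3,\ldots,z_p).$$

In both cases (i) and (ii), $f(s,y)$ is even in $s$ and nonincreasing in $|s|$. Fix $a>0$, and let $U$ be $(-a,0)$ or $(a,0)$ with equal probability. For $x=(s,y)$, define

$$g_A(x)=\epsilon\,1\{U=(-a,0),\ s>0\},\qquad
g_B(x)=\epsilon\,1\{U=(a,0),\ s>0\}\frac{f(s+a,y)}{f(s-a,y)},$$

with $0/0=0$. Monotonicity gives $|g_B|\le1$. The two links produce the same density (A.1).

The central subspace for $g_A$ is contained in the $s$-axis. If two visits identify $\mathcal S$, the same holds for $g_B$. Then $f(s+a,y)=k_a(s)f(s-a,y)$ for some function $k_a$ and almost every $(s,y)$ with $s>0$. Integrating over $y$ gives the same relation for the marginal density $f_0$ of $s$, and so

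$$f(s+a,y)f_0(s-a)=f(s-a,y)f_0(s+a).$$

This holds for every $a>0$. By Fubini's theorem and evenness, $f(s,y)f_0(\tilde s)=f(\tilde s,y)f_0(s)$ for almost every $(s,\tilde s,y)$. Integrating over $\tilde s$ shows that the coordinates $s$ and $y$ are independent.

In particular, $Z_{t1}-Z_{t2}$ and $Z_{t1}+Z_{t2}$ are independent. The variables $Z_{t1}$ and $Z_{t2}$ are also independent, by rotation invariance in case (i) and by assumption in case (ii). Independent variables whose sum and difference are independent are normal (Kagan, Linnik, and Rao (1973, Theorem 3.1.1)). In both classes, one marginal determines the joint law. Hence $f$ is normal. ∎

### A.3. Proof of Theorem 2

*Only real zeros.* The moment condition makes $\varphi$ entire of finite order. Gol'dberg and Ostrovskii (1974) proved that an entire characteristic function of finite order with only real zeros has the form

$$\varphi(z)=e^{imz-a_0z^2}\prod_{k\ge1}(1-z^2/a_k^2), \tag{A.4}$$

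where $m$ is real, $a_0\ge0$, $a_k>0$ for $k\ge1$, and $\kappa=a_0+\sum_{k\ge1}a_k^{-2}<\infty$. The product may be empty. Here $\kappa=\mathrm{Var}(\zeta_t)/2>0$.

Since $\zeta_t\perp\!\!\!\perp X_t^-\mid\xi$, inactivity is equivalent to

$$\zeta_t\perp\!\!\!\perp(Y_t,X_t^-)\mid\xi. \tag{A.5}$$

This implies (3.2), because the law of $\zeta_t$ does not depend on $\xi$.

Conversely, assume (3.2). For a real function $h$ with $|h|\le1$, consider the $L^2$-valued entire function

$$\Psi(z)=\mathrm E\{h(Y_t,X_t^-)e^{iz\zeta_t}\mid\xi\}.$$

It satisfies $\|\Psi(x+iy)\|\le\varphi(iy)$. For real $x$, (3.2) gives

$$\|\Psi(x)\|^2=\mathrm E\{h(Y_1,X_1^-)h(Y_2,X_2^-)\}\,|\varphi(x)|^2\le|\varphi(x)|^2.$$

Fix a unit vector $e\in L^2$ and put $Q=\langle\Psi,e\rangle/\varphi$. All zeros of $\varphi$ are real, so $Q$ is entire, and $|Q|\le1$ on $\mathbb R$. As an entire quotient of functions of order at most two, $Q$ has order at most two.

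For $|x|\le|y|$, we have $|1-z^2/a_k^2|\ge1+(y^2-x^2)/a_k^2$. Hence

$$|Q(x+iy)|\le\frac{\varphi(iy)}{|\varphi(x+iy)|}\le e^{a_0x^2}\prod_{k\ge1}(1+x^2/a_k^2)\le e^{\kappa x^2}.$$

The function $Q(z)e^{i\kappa z^2/2}$ is therefore bounded by one on both sides of the sector $0\le\arg z\le\pi/4$. Its order is less than four, so the Phragmén–Lindelöf theorem gives $|Q|\le e^{\kappa|xy|}\le e^{\kappa x^2}$ inside the sector. The same argument applies to the three reflected sectors. Thus $|Q(x+iy)|\le e^{\kappa x^2}$ everywhere.

Lemma 1, applied to $Q(iz/\sqrt{2\kappa})$, shows that $Q$ is constant. Since $e$ was arbitrary, $\Psi(z)=\Psi(0)\varphi(z)$. Taking $h$ in a countable determining class and $z$ rational proves (A.5).

*A non-real zero.* We adapt the zero-flipping idea of phase retrieval (Walther (1963)), so that the link is bounded and the whole two-visit law is preserved. Let $f_1$ be the density of $\zeta_t$. After reflecting $\zeta_t$ if necessary, there is an $\omega\in\mathbb C$ with $b=\mathrm{Re}\,\omega>0$ and $\int e^{-\omega t}f_1(t)\,dt=0$. Define

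$$k(s)=\int_{-\infty}^se^{\omega(s-t)}f_1(t)\,dt=-\int_s^\infty e^{\omega(s-t)}f_1(t)\,dt,$$

so that $k'=\omega k+f_1$ almost everywhere.

Fix $s_0$ inside the support. Log-concavity gives $f_1(s+t)f_1(s_0)\le f_1(s)f_1(s_0+t)$ for $s\ge s_0$ and $t\ge0$. All exponential moments are finite, so the second formula for $k$ gives $|k(s)|\le Cf_1(s)$ for $s\ge s_0$. The first formula and the reflected inequality give the same bound for $s\le s_0$. Thus $k=(\rho_1+i\rho_2)f_1$ with bounded real functions $\rho_1,\rho_2$.

Let the first coordinate $U_1$ of $U$ have the logistic density $\mu$ with scale $1/b$, and set the other coordinates to zero. Then $\nu=2b-\mu'/\mu$ takes values in $[b,3b]$. Integrating the derivative of $u\mapsto\mu(u)k(s-u)\bar k(t-u)$ over $\mathbb R$ gives

$$\int\mu(u)\{f_1(s-u)\bar k(t-u)+k(s-u)f_1(t-u)+\nu(u)k(s-u)\bar k(t-u)\}\,du=0. \tag{A.6}$$

Write $s$ for the first coordinate of $x$, and take $\delta>0$ small enough that the links $g_A=\delta\epsilon_1$ and

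$$g_B(x)=\delta\left[\epsilon_1\{1+b\rho_1(s-U_1)\}+\epsilon_2\sqrt{b\nu(U_1)-b^2}\,\rho_1(s-U_1)+\epsilon_3\sqrt{b\nu(U_1)}\,\rho_2(s-U_1)\right]$$

are bounded by one. With a tilde denoting evaluation at the second visit,

$$\mathrm E(g_B\tilde g_B\mid U)=\delta^2+\delta^2b\{\rho_1+\tilde\rho_1+\nu(U_1)(\rho_1\tilde\rho_1+\rho_2\tilde\rho_2)\}.$$

By the real part of (A.6), the term in braces contributes nothing to (A.1). The two models therefore have the same two-visit law.

No predictor is active under $g_A$. If the first were inactive under $g_B$, then $\rho_1$ and $\rho_2$ would be constant on the support, so $k=af_1$ almost everywhere on $\mathbb R$ for some constant $a$. The equation $k'=\omega k+f_1$ excludes $a=0$. It then makes $k$ a nonzero exponential on $\mathbb R$, which contradicts integrability. ∎

### A.4. Proof of Theorem 3

(a) Let $\varphi_f$ be the characteristic function of $f$. For bounded $h$,

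$$\mathrm E\{h(Y_1,Y_2)e^{i(w_1'X_1+w_2'X_2+w_3'X_3)}\}=\varphi_f(w_3)\,\mathrm E\{h(Y_1,Y_2)e^{i(w_1'X_1+w_2'X_2+w_3'U)}\}.$$

We can divide by $\varphi_f$ on a dense set and extend by continuity. This identifies the law of $(Y_1,Y_2,X_1,X_2,U)$, and hence the kernel

$$\mathrm E(K\mid Z_1=z_1,Z_2=z_2)=\sum_j\mathrm E\{G_j(z_1)G_j(z_2)\}.$$

Let $\Gamma$ be the corresponding trace-class operator on $L^2(f)$, and let $E_L$ denote conditional expectation given $P_LZ_t$. Then

$$\mathrm{tr}\{(I-E_L)\Gamma\}=\sum_j\mathrm E\|G_j-E_LG_j\|_{L^2(f)}^2.$$

This identified quantity is zero exactly when $L$ is sufficient.

(b) Let $g_j(x)=\mathrm E\{h_j(Y_t)\mid\xi,X_t=x\}$. Four visits identify, almost everywhere, the function

$$\mathrm E\Big[\{g_j(x_1)-g_j(x_2)\}\{g_j(x_3)-g_j(x_4)\}\prod_{t=1}^4f_\xi(x_t)\Big].$$

It is continuous, so it is identified everywhere. It vanishes at $(x,\tilde x,x,\tilde x)$ exactly when $g_j(x)=g_j(\tilde x)$ almost surely. By continuity, this determines $\mathcal S$.

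For three visits, let $f_0$ be the standard normal density on $\mathbb R^p$, and let $s$ be the first coordinate of $x$. Given $\xi=(a,b,e)$, let one visit have density

$$\tfrac12f_0(x)\{1+a\sin s+y(b+e\sin s)\},\qquad y=\pm1.$$

The link is constant exactly when $e=ab$. The three-visit law depends only on the moments of $\xi$ of order at most three. Take $\xi=(W\epsilon_1/4,\,W\epsilon_2/4,\,\epsilon_1\epsilon_2/16)$, with $W$ independent of the signs. These moments depend on $W$ only through $\mathrm EW^2$. The choice $W=1$ gives $d=0$, while $W$ uniform on $\{0,\sqrt2\}$ gives the same law and $d=1$. ∎

### A.5. Proof of Theorem 4

The risk bound is trivial for $n<p$, so assume $n\ge p$. Let

$$\mathcal E=\{\|\hat\Sigma-I_p\|\le1/2\},\qquad\eta=\sup_{|w|\le2r}|\hat\gamma(w)-\gamma(w)|.$$

We first show that, for $r\ge1$,

$$\mathrm P(\mathcal E^c)\le C\sqrt{p/n},\qquad\mathrm E(\eta1_{\mathcal E})\le Cr^2\sqrt{p/n}. \tag{A.7}$$

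The first bound follows from $\mathrm E\|\hat\Sigma-I_p\|\le C\sqrt{p/n}$ (Vershynin (2018, Theorem 4.7.1)). Since $|n^{-1}\sum_iK_iD_i\sin(w'D_i)|\le\|\hat\Sigma\|^{1/2}$, replacing $\hat\Sigma$ by $I_p$ changes $\hat\gamma$ by at most $C\|\hat\Sigma-I_p\|$ on $\mathcal E$.

What remains is the empirical process of $Kv'\{D\sin(w'D)-w\cos(w'D)\}$, indexed by $(v,w/(2r))$ in a product of two unit balls. The increments of this function have subexponential norm at most $Cr^2$ times the distance between the indices. A $2^{-k}$-net has log-cardinality at most $Cp(k+1)$. Chaining with Bernstein's inequality bounds the expected supremum by

$$Cr^2\sum_{k\ge0}2^{-k}\left\{\sqrt{p(k+1)/n}+p(k+1)/n\right\},$$

which proves (A.7).

Work on $\mathcal E$. As $\gamma(w)\in\mathcal S$, we have $\Delta(\hat{\mathcal S})\le\Delta(\mathcal S)\le\sqrt{3/2}\,\eta$. Suppose $s=\|P_{\hat{\mathcal S}}-P_{\mathcal S}\|>0$. The two subspaces have equal dimension, so there are unit vectors $v\perp\hat{\mathcal S}$ and $u\in\mathcal S$ with $P_{\mathcal S}v=su$. The pair $(v/\sqrt2,w)$ is admissible in $\Delta(\hat{\mathcal S})$ whenever $|w|\le r/\sqrt2$. Hence

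$$s\sup_{|w|\le r/\sqrt2}|u'\gamma(w)|\le(\sqrt3+1)\eta\le3\eta. \tag{A.8}$$

By Theorem 1 and compactness, the supremum is bounded away from zero over unit $u\in\mathcal S$. Since $\eta$ is nondecreasing in $r$, (A.7) gives root-$n$ consistency for every $r>0$.

Now let $r=2R$ with $R=e^{1300/\lambda}$. Suppose $s\ge3re^{r^2/4}\eta$. Integrating $\nabla\Lambda$ along $u$, and using $\Lambda(0)\le1$, (A.3), and (A.8), gives $\Lambda(\sqrt2yu)\le2$ for $|y|\le R$. Lemma 1, applied to $z\mapsto q(zu)$, then yields $u'Mu\le1224/\log R<\lambda$. This is a contradiction.

Thus $s\le3re^{r^2/4}\eta$ on $\mathcal E$. By (A.7), the risk is at most $Cr^3e^{r^2/4}\sqrt{p/n}\le\exp(e^{C/\lambda})\sqrt{p/n}$. ∎

### A.6. Links with a constant cross-moment

The proof of Theorem 5 needs links with a sizable slope whose two-visit cross-moment is constant. The construction combines a trigonometric product, in the spirit of Ingham (1934), with a factorization of Fejér–Riesz type.

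**Lemma 2.** *Fix $\sigma\ge1$ and put $\theta=1/(600\sigma^2)$. For each integer $J\ge4$, with $R=2^{J/2}$, there are entire functions $g_0,g_1,g_2$, real on $\mathbb R$, with the following properties. The constants depend only on $\sigma$.*

*(i) $|g_k(x)|\le Ce^{6\theta x^2}$ for real $x$, and $|g_k(x)|\le C$ for complex $x$ with $|x|\le R/2$ and $|\mathrm{Im}\,x|\le1$.*

*(ii) If $V\sim N(0,\sigma^2/2)$, then $\sum_{k=0}^2\mathrm E\{g_k(V+t)g_k(V-t)\}=1$ for all real $t$.*

*(iii) For real $x$, $\sqrt J\,|g_0(x)|\le Ce^{6\theta x^2}$, and $\sqrt J\,g_0(x)\to\sqrt\theta\,x/2$ as $J\to\infty$.*

**Proof.** *Step 1: an odd function.* Put $a=\theta/J$, $b_j=\theta/(J+1-j)^2$, and $n_j=\lfloor2^jb_j\rfloor$. Define

$$\Pi(w)=\prod_{j=1}^J\cos^{n_j}(2^{-j}w),\qquad q_0(z)=\frac{\sin(az^2)}{2\sqrt a\,z}\,\Pi(z^2).$$

Write $z=x+iy$, $w=z^2$, and $v=\mathrm{Im}\,w=2xy$. We have $|\sin\zeta|\le\min(1,|\zeta|)e^{|\mathrm{Im}\,\zeta|}$ and $a+\sum_jb_j\le3\theta$. Therefore

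$$|q_0(z)|\le\tfrac12\min(1,\sqrt a|z|)\,e^{a|v|}|\Pi(w)|\le\tfrac12\min(1,\sqrt a|z|)\,e^{3\theta|z|^2}. \tag{A.9}$$

We claim that

$$|q_0(x+iy)|\le e^{34\theta y^2},\qquad|z|\le R. \tag{A.10}$$

For $|w|\le1$, this follows from (A.9). Otherwise choose $k\le J$ with $2^{k-1}<|w|\le2^k$, and put $m=J+1-k$. For $t=\mathrm{Im}\,\zeta$, the identity $|\cos\zeta|^2=1-\sin^2(\mathrm{Re}\,\zeta)+\sinh^2t$ gives

$$\log|\cos\zeta|\le\min(|t|,t^2/2),\qquad\text{and}\qquad\log|\cos\zeta|\le2t^2-|\zeta|^2/3\ \text{ if }|\zeta|\le1.$$

Use the bound $|t|$ for $j<k$, the bound $t^2/2$ for $j>k$, and the last bound for $j=k$. Since $a+\sum_{j<k}b_j\le2\theta/m$ and $n_k\ge2^k\theta/m^2-1$,

$$a|v|+\log|\Pi(w)|\le\frac{2\theta}m|v|+\frac52\theta2^{-k}v^2-\frac{\theta|w|}{6m^2}+\frac13.$$

The first term on the right is at most $\theta x^2/(6m^2)+24\theta y^2$, and the second is at most $10\theta y^2$. As $x^2\le|w|$, the total is at most $34\theta y^2+1/3$. With (A.9), this proves (A.10).

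*Step 2: factorization.* The entire function

$$Q(w)=1+\frac{\sin^2(aw)\,\Pi(w)^2}{4aw}$$

satisfies $Q(z^2)=1+q_0(z)^2$, and $3/4\le Q\le5/4$ on $\mathbb R$. On the upper half-plane, let $A$ be a zero-free holomorphic function such that $\log|A|$ is the Poisson integral of $\frac12\log Q$. Then $3/4\le|A|^2\le5/4$ there.

Near each real point, $\log|A|-\frac12\log|Q|$ is harmonic above the axis and vanishes on it. By Schwarz reflection, $A$ extends across $\mathbb R$. Near $\mathbb R$ we have $AA^*=Q$, where $A^*(w)=\overline{A(\bar w)}$. Setting $A=Q/A^*$ in the lower half-plane makes $A$ entire, with $|A|\le2\max(1,|Q|)$. Define

$$q_1(z)=\frac{A(z^2)+A^*(z^2)}2,\qquad q_2(z)=\frac{A(z^2)-A^*(z^2)}{2i}.$$

These functions are even and real on $\mathbb R$, and $q_1^2+q_2^2=1+q_0^2$. Since $q_0$ is odd,

$$\sum_{k=0}^2q_k(z)q_k(-z)=1. \tag{A.11}$$

By (A.9) and (A.10), each $|q_k(z)|$ is at most $4e^{6\theta|z|^2}$ everywhere, and at most $4e^{68\theta y^2}$ for $|z|\le R$.

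*Step 3: undoing normal smoothing.* Put $g_k(x)=\mathrm E\,q_k(x+i\sigma N)$. This function is entire and real on $\mathbb R$, and the global bound on $q_k$ gives the first part of (i).

Let $|x|\le R/2$ and $|\mathrm{Im}\,x|\le1$. Use the local bound when $\sigma|N|\le R/2$, and the global bound otherwise. In both cases,

$$|q_k(x+i\sigma N)|\le4e^{136\theta(1+\sigma^2N^2)}.$$

The right side is integrable, which proves the rest of (i).

The mean value property gives $\mathrm E\,g_k(t+\sigma N')=\mathrm E\,q_k\{t+\sigma(N'+iN)\}=q_k(t)$. Let $\rho(t)$ be the sum in (ii), and let $V'$ be an independent copy of $V$. The variables $V+V'$ and $V-V'$ are independent $N(0,\sigma^2)$, so (A.11) gives $\mathrm E\rho(t+V')=1$ for all $t$. All these expectations converge absolutely by (i). Completeness of the normal location family and continuity of $\rho$ imply $\rho=1$.

Finally, $\sum_jn_j4^{-j}\le\sum_jb_j2^{-j}\to0$, so $\Pi\to1$ pointwise. Thus $\sqrt J\,q_0(z)\to\sqrt\theta\,z/2$. Property (iii) follows from (A.9) and dominated convergence. ∎

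### A.7. Proofs of Theorem 5 and Corollary 2

Constants may depend on $\tau$. Taking $\tau=1$ gives the first assertion of the theorem.

*Step 1: the model.* Apply Lemma 2 with $\sigma^2=1+1/(2\tau)$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. Define $F$ by

$$F(kR+x)=c_0\chi(x/R)g_k(x)\quad(|x|\le R/2,\ k=0,1,2),\qquad F(x+3R)=-F(x).$$

By Lemma 2(i), we can fix $c_0>0$, independent of $J$, so that $|F|\le1/2$. Cauchy's estimates bound each derivative of $F$ uniformly in $J$.

Let $\iota$ be uniform on $\{0,\ldots,5\}$ and independent of $U$. For a unit vector $\beta$, take (4.1) with $\xi=(\iota,U)$ and $\alpha=\iota R-\sigma^2\beta'U$. Then

$$\beta'X_t+\alpha=\iota R+W_t,\qquad W_t=\beta'Z_t-\beta'U/(2\tau).$$

The variable $V=(W_1+W_2)/2$ is $N(0,\sigma^2/2)$. It is independent of $(X_1,X_2)$, because $\mathrm{Cov}(V,X_t)=\beta/2-\beta/2=0$. Also, $W_1=V+\beta'D/\sqrt2$ and $W_2=V-\beta'D/\sqrt2$.

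Averaging over $\iota$ removes the conditional means of the responses. Therefore

$$\mathrm P(Y_1=y_1,Y_2=y_2\mid X_1,X_2)=\tfrac14\{1+y_1y_2\,m(\beta'D)\},$$

where

$$m(t)=\mathrm E\{F(\iota R+V+t/\sqrt2)\,F(\iota R+V-t/\sqrt2)\}.$$

The law of $(X_1,X_2)$ does not involve $\beta$.

*Step 2: the information is small.* When $\max_t|W_t|\le R/8$, the average over $\iota$ of $F(\iota R+W_1)F(\iota R+W_2)$ equals $(c_0^2/3)\sum_kg_k(W_1)g_k(W_2)$. The covariance matrix of $(W_1,W_2)$ has eigenvalues $1$ and $\sigma^2$. By Lemma 2(i) and (ii), and the Jensen and Cauchy–Schwarz inequalities,

$$\mathrm E\{m(N)-c_0^2/3\}^2\le C\,\mathrm E\left[e^{12\theta(W_1^2+W_2^2)}1\{\max_t|W_t|>R/8\}\right]\le Ce^{-cR^2}.$$

Let $a_k$ be the coefficients of $m-c_0^2/3$ in the orthonormal Hermite basis. We have $\sum_kk^2a_k^2=\mathrm E\,m'(N)^2+\mathrm E\,m''(N)^2\le C$. The Cauchy–Schwarz inequality then gives $\sum_kka_k^2\le Ce^{-cR^2}$. For unit vectors $\beta$ and $\tilde\beta$,

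$$\mathrm E\{m(\beta'D)-m(\tilde\beta'D)\}^2=2\sum_ka_k^2\{1-(\beta'\tilde\beta)^k\}\le|\beta-\tilde\beta|^2\sum_kka_k^2.$$

Since $|m|\le1/4$, the chi-squared divergence between the two laws is at most $4/3$ times the left side. The Kullback–Leibler divergence for one subject therefore satisfies

$$\mathrm{KL}(\beta,\tilde\beta)\le\delta|\beta-\tilde\beta|^2,\qquad\delta=C\exp(-c2^J). \tag{A.12}$$

*Step 3: the signal is at least of order $1/J$.* On $\{\iota=0\}$, the subject's slope is

$$\beta\,\mathrm E\{N\,F(N-\beta'U/(2\tau))\mid U\}.$$

By Lemma 2(iii), $\sqrt JF(x)\to c_0\sqrt\theta\,x/2$. Moreover, $\sqrt J|F(x)|\le Ce^{6\theta x^2}$ for all real $x$; for $|x|>R/2$, use $\sqrt J\le R$. Dominated convergence given $U$, followed by Fatou's lemma, yields

$$\liminf_{J\to\infty}J\,\beta'M\beta\ge c_0^2\theta/24.$$

The quantity $\beta'M\beta$ does not depend on $\beta$ or $p$. Hence $\beta'M\beta\ge c_1/J$ for all $J\ge J_0$, and then $\mathcal S=\mathrm{Span}(\beta)$.

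For small $\lambda$, choose $J=\lfloor c_1/(2\lambda)\rfloor$. Then $\beta'M\beta\ge2\lambda$, and $\delta\le\exp(-2e^{c/\lambda})$ for a suitably small $c$.

If $d>1$, restrict $\beta$ to the last $p-d+1$ coordinates. With probability $1/2$, let the subject follow the model above. Otherwise, draw $j$ uniformly from $\{1,\ldots,d-1\}$ and set $Y_t=\mathrm{sign}(Z_{tj})$. The central subspace is now spanned by $\beta$ and the first $d-1$ coordinate vectors. These are eigenvectors of $M$, with eigenvalue at least $\lambda$ for $\beta$ and equal to $1/\{\pi(d-1)\}$ for the others. The model thus lies in $\mathcal P(p,d,\lambda)$ for $\lambda\le c/d$. Convexity of the divergence preserves (A.12).

*Step 4: reduction to testing.* Put $l=p-d$ and $\rho^2=\min\{1/2,\ l/(4n\delta)\}$. For $\omega\in\{-1,1\}^l$, let

$$\beta_\omega=\left(0_{d-1},\ \sqrt{1-\rho^2},\ \rho\,\omega/\sqrt l\right).$$

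By (A.12), neighboring vertices give $n$-subject laws with divergence at most one. Assouad's lemma (Tsybakov (2009, Theorem 2.12)) then shows that every estimator of $\omega$ has expected Hamming error at least $cl$ at some vertex.

If $\omega$ and $\tilde\omega$ differ in $k$ places, then $\beta_\omega'\beta_{\tilde\omega}=1-2\rho^2k/l\ge0$. The corresponding projections differ in norm by

$$\{1-(\beta_\omega'\beta_{\tilde\omega})^2\}^{1/2}\ge\rho\sqrt{2k/l}\ge\rho k/l.$$

Rounding a subspace estimator to the nearest of these subspaces at most doubles its error. Its maximum risk is therefore at least $c\rho$, which proves Theorem 5.

For Corollary 2, let $C$ and $c$ be the constants in Theorems 4 and 5. If $\lambda\ge2C/\log\log(n/p)$, the upper bound is at most $\exp\{\sqrt{\log(n/p)}\}\sqrt{p/n}\to0$. If $\lambda\le c/\log\log(n/p)$, then $\exp(e^{c/\lambda})\ge n/p$. Since $p-d\ge p/(d+1)$, the minimum in Theorem 5 is eventually equal to one. ∎
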